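\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\U}{\mathcal U}
\newcommand{\p}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\di}{\operatorname{div}}

\title{Sharp stability thresholds for multigrid preconditioning\\
of a pressure-tracking Stokes control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far inf-sup stability can be relaxed in the multigrid method
of Dr\u{a}g\u{a}nescu and Soane for distributed Stokes control with pressure
tracking. We consider conforming, locking-free mixed elements with inf-sup
constant $\sigma_h>0$ on nested quasi-uniform meshes of a convex polygon, with
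fixed weights in the cost. For $0<\alpha<2$, the spectral distance between the
reduced Hessian and its two-grid preconditioner is $O(h^\alpha)$ if and only if
$\sigma_h\ge ch^{1-\alpha/2}$. It tends to zero if and only if
$\sigma_h/h\to\infty$. The first-order estimate known for stable elements
therefore survives exactly down to $\sigma_h\asymp h^{1/2}$. For the
$Q_1$--$P_0$ element on uniform meshes of the unit square we find the whole
limit spectrum of the preconditioned Hessian. The distance tends to
$\ln(1+\gamma_p/(9\pi^2\beta))$, where $\gamma_p$ is the pressure weight and
$\beta$ the regularization parameter. If $\beta<\gamma_p/(9\pi^2)$, the W-cycle
with three or more levels is indefinite for every sufficiently fine base grid.
\end{abstract}

\section{Introduction}

Mixed finite elements can approximate the Stokes velocity to optimal order
without being inf-sup stable. A cost functional that observes the pressure,
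however, also observes the unstable pressure modes, and these enter the Hessian.
We study their effect on multigrid for the problem
\begin{equation}\label{cost}
 \min\ \frac{\gamma_u}{2}\|u-u_d\|^2+\frac{\gamma_p}{2}\|p-p_d\|^2
 +\frac{\beta}{2}\|f\|^2,
\end{equation}
where velocity, pressure and force are linked by
\begin{equation}\label{stokes}
 -\Delta u+\nabla p=f,\quad \di u=0\ \text{ in }\Omega,\qquad
 u=0\ \text{ on }\partial\Omega,\qquad \int_\Omega p=0 .
\end{equation}
Here $\Omega\subset\mathbb R^2$ is a convex polygon, $\|\cdot\|$ is the
$L_2$-norm, $\beta>0$, and $\gamma_u,\gamma_p\ge0$.

Building on \cite{DD}, Dr\u{a}g\u{a}nescu and Soane \cite{DS} gave two-grid and
W-cycle preconditioners for the reduced Hessian of this problem. For
Taylor--Hood elements and small $h$, they bounded the spectral distance $d_h$
between the Hessian and the two-grid preconditioner by
\begin{equation}\label{DSbound}
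 d_h\le \frac C\beta(\gamma_uh^2+\gamma_ph),
\end{equation}
and they noted that the argument covers other stable pairs. The attraction of
\eqref{DSbound} is that the preconditioner gets better under refinement.

Our goal is to find out exactly how much stability this behavior requires. We
keep the velocity estimate used in \cite{DS}, which amounts to the absence of
locking, and let the discrete inf-sup constant $\sigma_h$ degenerate. For
$\gamma_p>0$ the governing quantity turns out to be $(h/\sigma_h)^2$. With the
weights fixed, Corollary~\ref{cor:iff} gives
\[
 d_h=O(h)\iff\sigma_h\ge ch^{1/2},\qquad
 d_h\to0\iff\frac{\sigma_h}{h}\to\infty,\qquad
 d_h=O(1)\iff\sigma_h\ge ch .
\]
The $Q_1$--$P_0$ element on a uniformly meshed square lies on the last
threshold, and there we compute the limit spectrum explicitly.

The extension of \cite{DS} to the Navier--Stokes equations \cite{SD} also
assumes stability. The abstract estimate of Barker and Dr\u{a}g\u{a}nescu
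\cite[Lemma~1]{BD} is an upper bound, linear in the error of the solution
operator. Here it would give $h/\sigma_h$ in place of its square. That error
estimates in weaker norms should improve such bounds was suggested, for
fractional diffusion, in \cite{ADG}. The role of the inf-sup condition for
stability in the energy norms is classical \cite{BB}, but it does not settle
our question, because controls are measured in $L_2$.

For $Q_1$--$P_0$, the macroelement splitting and the weak stability estimate
used below are due to Johnson and Pitk\"aranta \cite{JP}; see also
\cite[Chapter~II]{GR}. Boland and Nicolaides \cite{BN} showed that the factor
$h$ is really lost. Griffiths and Silvester \cite{GS} described the unstable
modes by modified equations, and Boffi, Brezzi and Gastaldi \cite{BBG} showed
that checkerboard-type modes cause spurious eigenvalues of the mixed Laplacian.
Thus the modulated checkerboards in Section~\ref{sec:ex} are not new. To our
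knowledge, the thresholds above, the operator-norm expansion of the discrete
pressure in Theorem~\ref{thm:ghost}, and the resulting limit spectrum are.

Our lower bound starts from the least stable pressure mode. The adjoint
pressure map turns it into a force of which a part of size $h/\sigma_h$ is
invisible to a grid a fixed number of levels coarser. The upper bound rests on
the near-orthogonality of the pressure error to all exact pressures.

Section~\ref{sec:fe} contains the finite element estimates, and
Section~\ref{sec:prec} the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:ex} shows that all the regimes occur and treats $Q_1$--$P_0$.
Conclusions follow in Section~\ref{sec:concl}, and calculations with bilinear
functions are collected in the appendix.

\section{Discretization and error estimates}\label{sec:fe}

Let $V=H_0^1(\Omega)^2$, let $M$ be the space of $L_2$-functions with zero mean,
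and put
\[
 a(u,v)=(\nabla u,\nabla v),\qquad b(v,q)=-(q,\di v).
\]
We write $\|\cdot\|_k$ for the $H^k$-norm. Operator norms and adjoints refer to
$L_2$. The positive constants $c,C$ are independent of $h$ and, unless the
weights are declared fixed, of $\beta,\gamma_u,\gamma_p$. The symbol $\asymp$
denotes a two-sided bound with such constants.

We use the regularity theorem of Kellogg and Osborn \cite{KO}. Let $\delta(x)$
be the distance from $x$ to the nearest vertex of $\Omega$. If
$f\in L_2(\Omega)^2$, $g\in H^1(\Omega)\cap M$ and $g/\delta\in L_2(\Omega)$,
then the solution of \eqref{stokes}, with $\di u=g$ in place of $\di u=0$,
satisfies
\begin{equation}\label{KO}
 \|u\|_2+\|p\|_1\le C\big(\|f\|+\|g\|_1+\|g/\delta\|\big).
\end{equation}
For $g=0$ we write $u=\U f$ and $p=\p f$. Both operators are compact. The
reduced Hessian of \eqref{cost} is $H=\beta I+\gamma_u\U^*\U+\gamma_p\p^*\p$.

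\subsection{Finite element setting}

For $h=2^{-k}\bar h$, $k\ge0$, let $V_h\subset H^1(\Omega)^2$ be nested control
spaces, $V_h^0=V_h\cap V$ the velocity spaces, and $M_h\subset M$ the pressure
spaces. Denote the $L_2$-projections onto $V_h$ and $M_h$ by $\pi_h$ and
$\tilde\pi_h$, and let
$Z_h=\{z\in V_h^0: b(z,q)=0\ \ \forall q\in M_h\}$. We assume throughout:
\begin{itemize}
\item[(A1)] $\|\nabla v\|\le Ch^{-1}\|v\|$ on $V_h$, $\ \dim V_h\le Ch^{-2}$,
 and $\dim M_h\ge ch^{-2}$.
\item[(A2)] There is $I_h:V\to V_h^0$ with
 $\|v-I_hv\|+h\|\nabla(v-I_hv)\|\le Ch^k\|v\|_k$ for $k=1,2$. Also
 $\|q-\tilde\pi_hq\|\le Ch\|q\|_1$ for $q\in H^1(\Omega)\cap M$.
\item[(A3)] (No locking.) $\inf_{z\in Z_h}\|\nabla(u-z)\|\le Ch\|u\|_2$ for all
 divergence-free $u\in V\cap H^2(\Omega)^2$.
\end{itemize}
The first two are standard properties of fixed-degree elements on quasi-uniform
meshes. Define
\[
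 |q|_h=\sup_{0\ne v\in V_h^0}\frac{b(v,q)}{\|\nabla v\|},\qquad
 \sigma_h=\min_{0\ne q\in M_h}\frac{|q|_h}{\|q\|},\qquad
 \tau_h=\frac h{\sigma_h}.
\]
We assume only that $\sigma_h>0$, which means that exact spurious modes have
been removed from $M_h$. Since $\|\di v\|\le\|\nabla v\|$ on $V$, we have
$|q|_h\le\|q\|$ and $\tau_h\ge h$.

For $f\in L_2(\Omega)^2$, let $(u_h,p_h)=(\U_hf,\p_hf)\in Z_h\times M_h$ be the
unique solution of
\begin{equation}\label{disc}
 a(u_h,v)+b(v,p_h)=(f,v)\qquad\forall v\in V_h^0 .
\end{equation}
The discrete optimal control solves
\begin{equation}\label{normal}
 H^hf=\gamma_u\U_h^*u_d+\gamma_p\p_h^*p_d,\qquad
 H^h=\beta I+\gamma_u\U_h^*\U_h+\gamma_p\p_h^*\p_h .
\end{equation}
We regard $H^h$ as an operator on all of $L_2(\Omega)^2$. It leaves $V_h^0$
invariant and equals $\beta I$ on $(V_h^0)^\perp$.

\subsection{Estimates without uniform stability}

The first lemma is the usual velocity analysis. We include it to show that
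$\sigma_h$ does not enter.

\begin{lemma}\label{lem:vel}
Let $(u,p)$ and $(u_h,p_h)$ solve \eqref{stokes} and \eqref{disc}. Then
\[
 \|u-u_h\|+h\|\nabla(u-u_h)\|+h|p-p_h|_h\le Ch^2\|f\|.
\]
\end{lemma}

\begin{proof}
The error equation is
\begin{equation}\label{erreq}
 a(u-u_h,v)=b(v,p_h-p)\qquad\forall v\in V_h^0 .
\end{equation}
It gives $|p-p_h|_h\le\|\nabla(u-u_h)\|$. For $v\in Z_h$ we may replace $p_h$ by
$\tilde\pi_hp$ in \eqref{erreq}. Taking $v=z-u_h$ with $z\in Z_h$ yields
$\|\nabla(z-u_h)\|\le\|\nabla(u-z)\|+\|p-\tilde\pi_hp\|$. By (A2), (A3) and
\eqref{KO}, $\|\nabla(u-u_h)\|\le Ch\|f\|$. Finally, for $g\in L_2(\Omega)^2$
let $w=\U g$, $w_h=\U_hg$, $r=\p g$. Then
\[
 (g,u-u_h)=a(w-w_h,u-u_h)+b(u-u_h,r-\tilde\pi_hr)+b(w-w_h,p-\tilde\pi_hp),
\]
and each term is bounded by $Ch^2\|f\|\|g\|$.
\end{proof}

\begin{remark}
Conversely, $\|\U-\U_h\|\le Ch^2$ implies (A3): take $z=\U_h(-\Delta u)$ and
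apply the inverse inequality to $z-I_hu$. Given (A1)--(A2), assumption (A3) is
therefore equivalent to the velocity estimate used in \cite{DS}.
\end{remark}

\begin{theorem}\label{thm:P}
There is an integer $m\ge1$, independent of $h$, such that
\begin{itemize}
\item[(a)] $c\tau_h\le\|\p-\p_h\|\le C\tau_h$;
\item[(b)] $\|\p_h(I-\pi_{h'})\|\ge c\tau_h$ for $h'=2^mh\le\bar h$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:vel},
$\sigma_h\|p_h-\tilde\pi_hp\|\le|p_h-p|_h+\|p-\tilde\pi_hp\|\le Ch\|f\|$.
This gives the upper bound in (a).

For $q\in M_h$, let $v\in V_h^0$ be the unique function with
\begin{equation}\label{adj}
 a(v,z)=0\quad\forall z\in Z_h,\qquad b(v,\psi)=(q,\psi)\quad\forall\psi\in M_h .
\end{equation}
Testing \eqref{disc} with $v$ gives $(f,v)=(\p_hf,q)$, so $v=\p_h^*q$. The
continuous analogue of \eqref{adj} and the continuous inf-sup condition show
that $w=\p^*q$ belongs to $V$, with $\|w\|_1\le C\|q\|$.

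Choose $q$ with $\|q\|=1$ and $|q|_h=\sigma_h$. Since $b(v,q)=1$,
\begin{equation}\label{big}
 \|\nabla v\|\ge1/\sigma_h .
\end{equation}
The inverse inequality for $v-I_hw$ gives $\|\nabla v\|\le Ch^{-1}\|v-w\|+C$.
Hence $\tau_h\le C\|\p-\p_h\|+Ch$. To remove the last term, let
$n=\dim M_h+1\le\dim V_h+1\le Ch^{-2}$. The span of the first $n$ nonconstant
Neumann eigenfunctions of $-\Delta$ contains a function $\phi\ne0$ orthogonal to
$M_h$. We have $\p\nabla\phi=\phi$, so Weyl's law gives
\[
 \|(\p-\p_h)\nabla\phi\|\ge\|\phi\|\ge cn^{-1/2}\|\nabla\phi\|
 \ge ch\|\nabla\phi\| .
\]
This proves (a).

For (b), keep $q,v,w$ and write $\pi_{h'}v=I_{h'}w+\pi_{h'}(v-I_{h'}w)$. By (a),
$\|v-w\|\le C\tau_h$. The inverse inequality on $V_{h'}$ then gives
\[
 \|\nabla\pi_{h'}v\|\le C+\frac{C}{h'}(\tau_h+h')
 \le C_1\Big(1+\frac{2^{-m}}{\sigma_h}\Big),
\]
with $C_1$ independent of $m$. Using (A1), fix $m$ so large that $2^m\ge4C_1$
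and $\dim V_{h'}<\dim M_h$ for all $h$. If $\sigma_h\le1/(4C_1)$, then
$\|\nabla\pi_{h'}v\|\le1/(2\sigma_h)$, and \eqref{big} implies
\[
 \|(I-\pi_{h'})\p_h^*q\|\ge ch\|\nabla(v-\pi_{h'}v)\|\ge c\tau_h/2 .
\]
If $\sigma_h>1/(4C_1)$, choose instead a unit vector $q\in M_h$ with
$\pi_{h'}\p_h^*q=0$, which exists by the dimension count. For $v=\p_h^*q$,
\[
 \|(I-\pi_{h'})\p_h^*q\|=\|v\|\ge ch\|\nabla v\|\ge ch\,b(v,q)=ch
 \ge c\tau_h/(4C_1).
\]
Passing to adjoints proves (b).
\end{proof}

By (a), the estimate $\|\p-\p_h\|\le Ch$ from which \eqref{DSbound} is derived
in \cite{DS} holds only for stable pairs. To go further we measure the pressure
error in a weaker norm.

\begin{lemma}\label{lem:neg}
For $0<\mu<1$, $q\in H^1(\Omega)\cap M$ and $f\in L_2(\Omega)^2$,
\[
 |(q,(\p_h-\p)f)|\le C_\mu h^\mu\tau_h\|q\|_1\|f\| .
\]
\end{lemma}

\begin{proof}
Let $\|q\|_1=\|f\|=1$. Put $\eta=\max\{0,\min\{1,2-\delta/h\}\}$, and fix
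$\psi_0\in C_c^\infty(\Omega)$ with integral one. Define
\[
 q_0=\eta q-\psi_0\int_\Omega\eta q,\qquad q_1=q-q_0 .
\]
Both functions have zero mean. The embedding $H^1\subset L_{2/(1-\mu)}$ and
H\"older's inequality give
\[
 \|\eta q\|\le C_\mu\|\eta\|_{L_{2/\mu}}\le C_\mu h^\mu,\qquad
 \|q/\delta\|_{L_2(\delta>h)}\le C_\mu\|1/\delta\|_{L_{2/\mu}(\delta>h)}
 \le C_\mu h^{\mu-1}.
\]
Since $\eta=1$ where $\delta\le h$, and $|\nabla\eta|\le2/\delta$, we obtain
\[
 \|q_0\|\le C_\mu h^\mu,\qquad \|q_1\|_1+\|q_1/\delta\|\le C_\mu h^{\mu-1}.
\]
Theorem~\ref{thm:P}(a) gives $|(q_0,p_h-p)|\le C_\mu h^\mu\tau_h$. By \eqref{KO}
there is $w\in V$ with $\di w=-q_1$ and $\|w\|_2\le C_\mu h^{\mu-1}$. Using
\eqref{erreq} with $v=I_hw$, we find
\[
 (q_1,p_h-p)=b(w-I_hw,p_h-p)+a(u-u_h,I_hw-w)-(u-u_h,\Delta w).
\]
The right side is bounded in modulus by
$C(h\tau_h+h^2)\|w\|_2\le C_\mu h^\mu\tau_h$.
\end{proof}

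\section{Two-grid and multigrid preconditioners}\label{sec:prec}

The spectral distance \cite{DD} between symmetric positive definite operators is
\[
 d(A,B)=\sup_{f\ne0}\Big|\ln\frac{(Af,f)}{(Bf,f)}\Big| .
\]
It is a metric, and $d(A^{-1},B^{-1})=d(A,B)$. The two-grid preconditioner of
\cite{DS} is the operator $H^{2h}\pi_{2h}+\beta(I-\pi_{2h})$ on $V_h$. With our
convention this is simply the restriction of $H^{2h}$ to $V_h$. As $H^h$ and
$H^{2h}$ both equal $\beta I$ on $V_h^\perp$, the quantity in \eqref{DSbound} is
\[
 d_h=d(H^h,H^{2h}).
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $\sigma_h>0$. Let $0<\mu<1$, let
$\bar\tau_h=\max\{\tau_h,\tau_{2h}\}$, and let $m$ be as in
Theorem~\ref{thm:P}. For all $\beta>0$ and $\gamma_u,\gamma_p\ge0$,
\begin{align}
 d_h&\le\ln\Big(1+\frac{C_\mu}{\beta}
 \big(\gamma_uh^2+\gamma_p(\bar\tau_h^2+h^\mu\bar\tau_h)\big)\Big)
 &&(2h\le\bar h),\label{upper}\\
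 \sum_{j=0}^{m-1}d_{2^jh}&\ge\ln\Big(1+\frac{c\,\gamma_p}{\beta}\,
 \frac{h^2}{\sigma_h^2}\Big)&&(2^mh\le\bar h).\label{lower}
\end{align}
The right side of \eqref{lower} is also a lower bound for $d(H^h,T)$ whenever
$T$ is symmetric positive definite and equals $\beta I$ on $V_{2^mh}^\perp$,
whatever coarse operator it uses.
\end{theorem}

\begin{proof}
In the identity
\[
 \|\p_hf\|^2-\|\p f\|^2=\|(\p_h-\p)f\|^2+2(\p f,(\p_h-\p)f)
\]
we estimate the first term by Theorem~\ref{thm:P}(a), and the second by
Lemma~\ref{lem:neg} and \eqref{KO}. Lemma~\ref{lem:vel} gives
$\big|\|\U_hf\|^2-\|\U f\|^2\big|\le Ch^2\|f\|^2$. By symmetry,
\[
 \|H^h-H\|\le C_\mu\big(\gamma_uh^2+\gamma_p(\tau_h^2+h^\mu\tau_h)\big).
\]
Since $H^h,H^{2h}\ge\beta I$, we have $d_h\le\ln(1+\|H^h-H^{2h}\|/\beta)$, and
\eqref{upper} follows.

By Theorem~\ref{thm:P}(b) there is a unit vector $f\perp V_{2^mh}$ with
$\|\p_hf\|\ge c\tau_h$. It can be taken in $V_h$, because $\p_h$ vanishes on
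$V_h^\perp$. Then $(Tf,f)=\beta$, while
$(H^hf,f)\ge\beta+c^2\gamma_p\tau_h^2$. This proves the last assertion. The
choice $T=H^{2^mh}$ and the triangle inequality give \eqref{lower}.
\end{proof}

We turn to the W-cycle of \cite{DS}. Choose a base mesh size $h_0$, and put
$h_l=2^{-l}h_0$ and $H_l=H^{h_l}$. The algorithm inverts $H_0$, takes one Newton
step for the inverse on each intermediate level, and passes to the next level by
extending with $\beta^{-1}I$ on the orthogonal complement. In our convention the
extension is automatic. The preconditioner for $H_l$ with $l+1$ levels is thus
the operator $X_l$ defined by
\begin{equation}\label{W}
 X_0=H_0^{-1},\qquad X_{l+1}=2X_l-X_lH_lX_l .
\end{equation}
In particular, $X_1=H_0^{-1}$ is the two-grid method. When $X_l$ is positive
definite, put $D_l=d(X_l,H_l^{-1})$. We use the following fact from \cite{DD},
restated in \cite[Theorem~1]{BD}: if $D_l<0.4$, then $X_{l+1}$ is positive
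definite and $d(X_{l+1},H_l^{-1})\le2D_l^2$. In that case the triangle
inequality gives
\begin{equation}\label{rec}
 |D_{l+1}-d_{h_{l+1}}|\le2D_l^2 .
\end{equation}

\begin{corollary}\label{cor:iff}
Under the assumptions of Theorem~\ref{thm:main}, fix $\beta>0$, $\gamma_u\ge0$,
$\gamma_p>0$ and $0<\alpha<2$. As $h\to0$:
\begin{itemize}
\item[(a)] $d_h$ is bounded if and only if $\sigma_h\ge ch$ for some $c>0$;
\item[(b)] $d_h\to0$ if and only if $\sigma_h/h\to\infty$;
\item[(c)] $d_h=O(h^\alpha)$ if and only if $\sigma_h\ge ch^{1-\alpha/2}$ for
 some $c>0$.
\end{itemize}
The conditions in (b) and (c) are also necessary and sufficient for the
existence of a base grid such that all $X_l$ are positive definite and
$D_l\to0$, respectively $D_l=O(h_l^\alpha)$.
\end{corollary}

\begin{proof}
Necessity in (a)--(c) follows from \eqref{lower}, and sufficiency from
\eqref{upper} with $\mu=\alpha/2$. If $D_l\to0$, then \eqref{rec} gives
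$d_{h_{l+1}}\le D_{l+1}+2D_l^2$ for large $l$. This proves necessity for the
W-cycle. Conversely, if $d_h\to0$, choose $h_0$ so that $d_h\le1/32$ for
$h<h_0$. Starting from $D_0=0$, induction with \eqref{rec} gives $D_l\le1/16$
and $D_{l+1}\le d_{h_{l+1}}+D_l/8$. Since $1/8<2^{-\alpha}$, both claims follow.
\end{proof}

\section{Examples}\label{sec:ex}

Let $\Omega=(0,1)^2$ be divided into square cells of side $h=2^{-k}\le1/4$, and
let $V_h$ consist of the continuous piecewise bilinear vector fields. The cells
and edges of the mesh of size $2h$ are called macrocells and macroedges. The
checkerboard $\chi_h$ equals $(-1)^{i+j}$ on the cell with lower left corner
$(ih,jh)$.

Let $S_h$ be the space of functions that are constant on macrocells. For
$s\in S_h$ put $|s|_*^2=\sum_E[s]_E^2$, where $[s]_E$ is the jump across the
interior macroedge $E$. The cellwise constant functions with zero mean split
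orthogonally as $\widetilde M_h\oplus\chi_hS_h$, which defines
$\widetilde M_h$. Note that $S_h\cap M\subset\widetilde M_h$. The next lemma is
essentially known \cite{JP,GR}; the appendix proves it in the form we need.

\begin{lemma}\label{lem:macro}
The following hold for all $\tilde q\in\widetilde M_h$ and $s\in S_h$.
\begin{itemize}
\item[(a)] $b(y,\chi_hs)=0$ for $y\in V_{2h}$, and
 $|b(y,\chi_hs)|\le C|s|_*\|y\|$ for $y\in V_h^0+V_{2h}$.
\item[(b)] There is $\Pi_h:V\to V_h^0$, independent of $\tilde q$ and $s$, with
 $b(v-\Pi_hv,\tilde q)=0$, $b(\Pi_hv,\chi_hs)=0$, and
 $\|\nabla(v-\Pi_hv)\|\le Ch^{k-1}\|v\|_k$ for $k=1,2$.
\item[(c)] $|\tilde q+\chi_hs|_h\asymp\|\tilde q\|+h|s|_*$.
\end{itemize}
\end{lemma}

\subsection{Pairs with a prescribed inf-sup constant}

For the following pairs the lower bound holds on every single level.

\begin{theorem}\label{thm:family}
Let $R_h\ne\{0\}$ be a subspace of $S_h$ with $1\notin R_h$, and let
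$M_h=\widetilde M_h\oplus\chi_hR_h$. Then (A1)--(A3) hold,
\[
 \sigma_h\asymp h\omega_h,\qquad\text{where }
 \omega_h=\min_{0\ne s\in R_h}|s|_*/\|s\|,
\]
and Theorem~\ref{thm:main} holds with $m=1$.
\end{theorem}

\begin{proof}
Assumptions (A1) and (A2) are standard. If $\di u=0$, then $\Pi_hu\in Z_h$,
which gives (A3). The formula for $\sigma_h$ follows from
Lemma~\ref{lem:macro}(c) and $h\omega_h\le C$. Let $s$ be a minimizer with
$\|s\|=1$, and let $v=\p_h^*(\chi_hs)$. By \eqref{adj} and
Lemma~\ref{lem:macro}(a),
\[
 1=b(v,\chi_hs)=b(v-\pi_{2h}v,\chi_hs)\le C\omega_h\|v-\pi_{2h}v\| .
\]
Since $1/\omega_h\asymp\tau_h$, Theorem~\ref{thm:P}(b) holds with $m=1$.
\end{proof}

Given $\theta>0$, let $R_h$ be spanned by $1+h^\theta\chi_{2h}$. Then
$\omega_h\asymp h^{\theta-1}$ and $\sigma_h\asymp h^\theta$. Choosing
$\mu\ge1-\theta$ in Theorem~\ref{thm:main}, we obtain
\[
 \ln\Big(1+\frac c\beta\gamma_ph^{2-2\theta}\Big)\le d_h\le
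 \ln\Big(1+\frac{C_\theta}\beta\big(\gamma_uh^2+\gamma_ph^{2-2\theta}\big)\Big).
\]
For $\theta=1/2$ this is an unstable pair that satisfies \eqref{DSbound} and
attains its pressure term as $h\to0$. For $\theta>1$ and $\gamma_p>0$ the
distance is unbounded.

\subsection{The $Q_1$--$P_0$ element}

From now on $R_h=S_h\cap M$, so that $M_h$ consists of all cellwise constants
orthogonal to $1$ and $\chi_h$. This is the $Q_1$--$P_0$ element with its exact
checkerboard mode removed. Here $\omega_h\asymp1$ and $\sigma_h\asymp h$.

Let $\zeta_h$ be the continuous piecewise bilinear function with nodal values
$\zeta_h(ih,jh)=(-1)^{i+j}$, and let $J(g_1,g_2)=(g_2,g_1)$. For
$g\in L_2(\Omega)^2$, define $\Q g\in H^1(\Omega)\cap M$ by
\[
 (\nabla\Q g,\nabla\phi)=(g,\nabla\phi)\qquad\forall\phi\in H^1(\Omega).
\]
The operator $\Q$ is compact as a map into $L_2(\Omega)$. We show that the
discrete pressure is asymptotically the exact pressure plus a checkerboard whose
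amplitude solves a Neumann problem.

\begin{theorem}\label{thm:ghost}
For the $Q_1$--$P_0$ element,
\[
 \lim_{h\to0}\ \sup_{\|f\|\le1}\big\|\p_hf-\p f-\chi_h\,\Q(\zeta_hJf)\big\|=0 .
\]
\end{theorem}

\begin{proof}
Take any sequence $h\to0$ and any forces with $\|f_h\|\le1$. Write
$u_h=\U_hf_h$ and $p_h=\p_hf_h=\tilde p_h+\chi_hs_h$, where
$\tilde p_h\in\widetilde M_h$ and $s_h\in R_h$. The macrocell averages of
$\p f_h$ form a function $q_h\in\widetilde M_h$ with $\|\p f_h-q_h\|\le Ch$.
Lemma~\ref{lem:vel} gives $|p_h-q_h|_h\le Ch$, so by Lemma~\ref{lem:macro}(c)
\begin{equation}\label{split}
 \|p_h-\p f_h-\chi_hs_h\|\le Ch,\qquad |s_h|_*\le C .
\end{equation}
It suffices to show that $s_h-\Q(\zeta_hJf_h)\to0$ along a subsequence.

\emph{Compactness.} Averaging $s_h$ at the vertices of the macrocells defines a
continuous function $\hat s_h$, bilinear on macrocells, with
$\|\nabla\hat s_h\|+h^{-1}\|s_h-\hat s_h\|\le C|s_h|_*$. By the Poincar\'e
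inequality and Rellich's theorem, a subsequence of $s_h$ converges in $L_2$ to
some $s\in H^1(\Omega)\cap M$.

Define $\rho_h=\chi_h\,\partial_1\partial_2u_h$ cell by cell. On a cell $K$,
subtract from $u_h$ an affine function whose gradient is the mean of
$\nabla\U f_h$ over $K$. The local inverse and Poincar\'e inequalities give
\[
 \|\rho_h\|_{L_2(K)}\le Ch^{-1}\|\nabla(u_h-\U f_h)\|_{L_2(K)}
 +C\|\U f_h\|_{H^2(K)} .
\]
Hence $\|\rho_h\|\le C$. Along a further subsequence,
$\rho_h\rightharpoonup\rho$ and $\zeta_hf_h\rightharpoonup g$ in $L_2$. By
\eqref{KO} and Lemma~\ref{lem:vel}, we may also assume that $u_h$ converges
strongly in $H^1$ and $\p f_h$ strongly in $L_2$. Since $\chi_h\to0$ weak-$*$ in
$L_\infty$, \eqref{split} gives $\chi_hp_h\rightharpoonup s$.

\emph{The momentum equation.} We use the notation of the appendix: a bar denotes
cell averages, and $y^\#$ has the nodal values of $y$ multiplied by
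$(-1)^{i+j}$. Let $\psi\in C_c^\infty(\Omega)^2$ have nodal interpolant
$\psi_h$, and test \eqref{disc} with $v=\psi_h^\#$. Since $v-\zeta_h\psi\to0$
uniformly, $(f_h,v)\to(g,\psi)$. By \eqref{mod} and \eqref{energy},
\begin{align*}
 a(u_h,v)&=(\overline{\partial_1u_h},\chi_h\overline{\partial_2\psi_h})
 +(\overline{\partial_2u_h},\chi_h\overline{\partial_1\psi_h})
 +\tfrac23(\rho_h,\overline{\psi_h})\ \longrightarrow\ \tfrac23(\rho,\psi),\\
 b(v,p_h)&=-(\chi_hp_h,\overline{\di J\psi_h})\ \longrightarrow\
 -(s,\di J\psi)=(J\nabla s,\psi).
\end{align*}
The first two terms of $a(u_h,v)$ tend to zero because $\chi_h$ is integrated
against products that converge in $L_1$. We conclude that
\begin{equation}\label{darcy}
 Jg=\tfrac23J\rho+\nabla s .
\end{equation}

\emph{The constraint.} The divergence of $u_h$ is orthogonal to $M_h$, to $1$,
and, by Lemma~\ref{lem:macro}(a), to $\chi_h$. Hence $\overline{\di u_h}=0$. By
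\eqref{mod}, the field $w=Ju_h^\#\in V_h^0$ satisfies $\overline{\di w}=0$ and
$\overline w=\frac14h^2J\rho_h$. If $\phi_h$ is the nodal interpolant of
$\phi\in C^\infty(\overline\Omega)$, then \eqref{parts} gives
$(J\rho_h,\overline{\nabla\phi_h})=0$. In the limit, and then by density,
$(J\rho,\nabla\phi)=0$ for all $\phi\in H^1(\Omega)$. Together with
\eqref{darcy}, this says that $s=\Q(Jg)$. Since $\Q$ is compact,
$\Q(\zeta_hJf_h)\to s$ as well.
\end{proof}

Let $\nu_1\le\nu_2\le\cdots$ be the positive Neumann eigenvalues of the square.
These are the numbers $\pi^2(i^2+k^2)$ with integers $i,k\ge0$, not both zero.
Put
\[
 t_j=\frac{\gamma_p}{9\beta\nu_j},\qquad\text{so that}\qquad
 t_1=\frac{\gamma_p}{9\pi^2\beta}.
\]

\begin{theorem}\label{thm:spec}
Fix $\beta>0$, $\gamma_u\ge0$, $\gamma_p>0$ and $l\ge1$. For the $Q_1$--$P_0$
element, as $h_0\to0$, the spectrum of $X_lH_l$ converges in the Hausdorff
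distance to
\[
 \Sigma_l=\{1\}\cup\bigcup_{j\ge1}\Big(
 \Big\{1+t_j,\ 1-\Big(\frac{t_j}{1+t_j}\Big)^{2^{l-1}}\Big\}
 \cup\big\{1-t_j^{2^k}:\ 0\le k\le l-2\big\}\Big).
\]
\end{theorem}

The spectrum is the same on $V_{h_l}$ as on $L_2(\Omega)^2$, because $X_lH_l=I$
on $(V_{h_l}^0)^\perp$.

\begin{proof}
Let $\phi_j$ be orthonormal Neumann eigenfunctions for the $\nu_j$, and set
$e_j^h=3\nu_j^{-1/2}\zeta_hJ\nabla\phi_j$. From
$\Q g=\sum_j\nu_j^{-1}(g,\nabla\phi_j)\phi_j$ we get
\[
 \|\Q(\zeta_hJf)\|^2=\sum_j\frac{(f,e_j^h)^2}{9\nu_j}.
\]
By Bessel's inequality, the terms with $j>n$ add up to at most
$\|f\|^2/\nu_{n+1}$. Multiplication by $\chi_h$ tends to zero in the weak
operator topology, and $\p,\Q$ are compact, so $\|\p^*\chi_h\Q\|\to0$.
Theorem~\ref{thm:ghost} and Lemma~\ref{lem:vel} now give, in operator norm,
\begin{equation}\label{Hexp}
 H^h=H+\beta\sum_jt_j(\cdot,e_j^h)e_j^h+o(1).
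\end{equation}

The piecewise linear function on $[0,2]$ with nodal values $1,-1,1$ has mean
square $1/3$ and is orthogonal to affine functions. Hence the periodic functions
$\zeta_h$, $\zeta_h^2$ and $\zeta_h\zeta_{2^ih}$ ($i\ge1$) have means $0$, $1/9$
and $0$. They converge weak-$*$ to these means. Therefore, for $0\le i,i'\le l$,
\begin{equation}\label{orth}
 e_j^{h_i}\rightharpoonup0,\qquad
 (e_j^{h_i},e_{j'}^{h_{i'}})\to\delta_{ii'}\delta_{jj'}\qquad(h_0\to0).
\end{equation}

Fix $n$, and let $G_n$ be the truncation of the compact operator $H-\beta I$ to
its $n$ leading eigenvectors. Apply the Gram--Schmidt process to these
eigenvectors, followed by the $e_j^{h_i}$ with $j\le n$ and $i\le l$. By
\eqref{orth}, this gives orthonormal vectors $e_{ij}=e_j^{h_i}+o(1)$ in
$\ker G_n$. The operators
\[
 \widetilde H_i=\beta I+G_n+\beta\sum_{j\le n}t_j(\cdot,e_{ij})e_{ij},
 \qquad 0\le i\le l,
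\]
commute, and
$\lim_{n\to\infty}\limsup_{h_0\to0}\|H_i-\widetilde H_i\|=0$.

Define $\widetilde X_k$ by \eqref{W} from these operators. On the orthogonal
complement of the $e_{ij}$ all $\widetilde H_i$ coincide, so
$\widetilde X_l\widetilde H_l=I$ there. Next,
$\beta\widetilde X_ke_{ij}=\xi_ke_{ij}$, where
\[
 \xi_0=\frac1{1+t_j\delta_{i0}},\qquad
 \xi_{k+1}=2\xi_k-(1+t_j\delta_{ik})\xi_k^2 .
\]
For $k\ne i$ this reads $1-\xi_{k+1}=(1-\xi_k)^2$. There are three cases.
\begin{itemize}
\item If $i=l$, then $\xi_l=1$, and the eigenvalue of
 $\widetilde X_l\widetilde H_l$ is $1+t_j$.
\item If $0<i<l$, then $\xi_i=1$ and $\xi_{i+1}=1-t_j$, and the eigenvalue is
 $1-t_j^{2^{l-1-i}}$.
\item If $i=0$, then $\xi_1=1/(1+t_j)$, and the eigenvalue is
 $1-(t_j/(1+t_j))^{2^{l-1}}$.
\end{itemize}
Thus the spectrum of $\widetilde X_l\widetilde H_l$ is $\Sigma_l$ truncated to
$j\le n$. It tends to $\Sigma_l$ as $n\to\infty$, because $t_j\to0$.

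Finally, $X_lH_l$ is similar to the symmetric operator $H_l^{1/2}X_lH_l^{1/2}$.
This operator is a Lipschitz function of $(H_0,\dots,H_l)$ on the set
$\beta I\le H_i\le CI$. The Hausdorff distance between the spectra of two
symmetric operators is at most the norm of their difference. Letting $h_0\to0$
and then $n\to\infty$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:Q1P0}
For the $Q_1$--$P_0$ element, with $\beta>0$, $\gamma_u\ge0$ and $\gamma_p>0$
fixed:
\begin{itemize}
\item[(a)] $d_h\to\ln(1+t_1)$, and the condition number of the two-grid
 preconditioned Hessian tends to $(1+t_1)^2$.
\item[(b)] If $\beta>\gamma_p/(9\pi^2)$, then for every sufficiently small $h_0$
 all $X_l$ are positive definite. If $\beta<\gamma_p/(9\pi^2)$, then for every
 sufficiently small $h_0$ all $X_l$ with $l\ge2$ are indefinite.
\item[(c)] For each $k$ there is $\varepsilon_k>0$ such that, for all small $h$
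 and a suitable target depending on $h$, $k$ two-grid preconditioned conjugate
 gradient steps for \eqref{normal}, started at zero, leave a relative
 $L_2$-error of at least $\varepsilon_k$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The extreme points of $\Sigma_1$ are $(1+t_1)^{\pm1}$.

(b) If $t_1>1$, then $\Sigma_2$ contains $1-t_1<0$. For small $h_0$ there is thus
an $f$ with $(X_2f,f)<0$. Since $X_{l+1}\le2X_l$, also $(X_lf,f)<0$ for all
$l\ge2$, whereas $X_l=\beta^{-1}I$ on $(V_{h_l}^0)^\perp$.

If $t_1<1$ and $h_0$ is small, then (a) gives $H_l<2H_{l-1}$ for all $l\ge1$.
Moreover,
\[
 H_{l-1}^{-1}-X_l=(H_{l-1}^{-1}-X_{l-1})H_{l-1}(H_{l-1}^{-1}-X_{l-1})\ge0,
\]
so $X_l<2H_l^{-1}$. If $X_l$ is positive definite, the eigenvalues $\lambda$ of
$X_lH_l$ therefore lie in $(0,2)$. Those of $X_{l+1}H_l$ are
$\lambda(2-\lambda)>0$. The claim follows by induction from $X_1=H_0^{-1}$.

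(c) Choose a set $N$ of $k+1$ indices with distinct $\nu_j$. Take $u_d=0$ and
$p_d=\tilde\pi_h(\chi_h\sum_{j\in N}\phi_j)$. The adjoint form of
Theorem~\ref{thm:ghost} gives
$\p_h^*p_d=\frac13\sum_{j\in N}\nu_j^{-1/2}e_j^h+o(1)$. By \eqref{Hexp} and
\eqref{orth},
\[
 H^he_j^h=\beta(1+t_j)e_j^h+o(1),\qquad H^{2h}e_j^h=\beta e_j^h+o(1).
\]
Let $f$ solve \eqref{normal}, and let $A=(H^{2h})^{-1}H^h$. Then
\[
 A^if=\sum_{j\in N}c_j(1+t_j)^ie_j^h+o(1),\qquad 0\le i\le k,
\]
with constants $c_j\ne0$. By \eqref{orth} and the Vandermonde determinant, the
Gram matrix of $f,Af,\dots,A^kf$ has a nonsingular limit. So the relative
distance from $f$ to the span of $Af,\dots,A^kf$ has a positive limit. The $k$th
iterate lies in this span.
\end{proof}

\begin{remark}
Without preconditioning, the condition number is at most
$1+C(\gamma_u+\gamma_p)/\beta$ by Theorem~\ref{thm:P}(a). For small $\beta$, the
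two-grid method thus makes it worse on all sufficiently fine meshes. The
threshold $1/(9\pi^2)\approx0.0113$ is also of practical size: the Taylor--Hood
pressure experiments of \cite{DS} use $\beta/\gamma_p=10^{-1},10^{-2},10^{-3}$.

On the other hand, Theorem~\ref{thm:ghost} and the compactness of $\Q$ imply
that $\p_h\to\p$ and $\p_h^*\to\p^*$ strongly. Hence the discrete optimal
controls converge to the exact one for every fixed target. Convergence of the
controls is therefore no evidence that the W-cycle is usable.
\end{remark}

\section{Conclusions}\label{sec:concl}

For pairs satisfying (A1)--(A3), the first-order pressure estimate of \cite{DS}
extends to $\sigma_h\ge ch^{1/2}$ and no further. The preconditioner becomes
exact under refinement precisely when $\sigma_h/h\to\infty$. For $Q_1$--$P_0$ on
the uniformly meshed square, each level adds its own copy of the inverse Neumann
spectrum to the Hessian. The copies are asymptotically orthogonal, so refining
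the base grid does not help. We have not treated elements that lock, or the
endpoint $\alpha=2$ in Corollary~\ref{cor:iff}.

\appendix
\section{Some facts about bilinear functions}

For a continuous piecewise bilinear function $y$ on the mesh of
Section~\ref{sec:ex}, let $y^\#$ be the function of the same kind with nodal
values $(-1)^{i+j}y(ih,jh)$. A bar denotes the average on each cell, and
$\partial_1\partial_2$ is taken cellwise. Vector fields are treated by
components.

\begin{lemma}
For continuous piecewise bilinear $y$ and $z$,
\begin{gather}
 \overline{\partial_1y^\#}=\chi_h\overline{\partial_2y},\quad
 \overline{\partial_2y^\#}=\chi_h\overline{\partial_1y},\quad
 \partial_1\partial_2y^\#=\frac4{h^2}\chi_h\overline y,\quad
 \overline{y^\#}=\frac{h^2}4\chi_h\partial_1\partial_2y,\label{mod}\\
 (\nabla y,\nabla z)=(\overline{\nabla y},\overline{\nabla z})
 +\frac{h^2}6(\partial_1\partial_2y,\partial_1\partial_2z).\label{energy}
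\end{gather}
If $y=0$ on $\partial\Omega$, then also
\begin{equation}\label{parts}
 (\overline y,\overline{\partial_kz})+(\overline{\partial_ky},\overline z)=0,
 \qquad k=1,2 .
\end{equation}
\end{lemma}

\begin{proof}
Map a cell to $[-1,1]^2$, and write $y=y_0+y_1\xi_1+y_2\xi_2+y_3\xi_1\xi_2$. At
the four corners $y^\#=\chi_h\xi_1\xi_2y$, so
$y^\#=\chi_h(y_3+y_2\xi_1+y_1\xi_2+y_0\xi_1\xi_2)$. This gives \eqref{mod}, and
\eqref{energy} follows by direct integration. For $k=1$, a row of cells
contributes to the left side of \eqref{parts} exactly $h$ times the integral of
$\partial_1(yz)$ along its midline. That integral is zero. The case $k=2$ is
symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:macro}]
Consider a macroedge $E$ with endpoints $x,x'$ and midpoint $x_E$. Let $t_E$ and
$n_E$ be the coordinate unit vectors parallel and normal to $E$. Orient jumps in
the direction of $n_E$, and extend $s$ by zero. For $y\in V_h$ put
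\[
 \Lambda_E(y)=\int_EJy^\#\cdot n_E
 =\frac h2\big(y(x)-2y(x_E)+y(x')\big)\cdot t_E .
\]
By \eqref{mod}, $\int_K\chi_h\di y=\int_K\di Jy^\#$ on every macrocell $K$. The
divergence theorem gives
\begin{equation}\label{edge}
 b(y,\chi_hs)=\sum_E[s]_E\,\Lambda_E(y),
\end{equation}
where the sum includes the boundary macroedges. By scaling, for
$E\subset\partial K$,
\begin{equation}\label{edgebd}
 |\Lambda_E(y)|\le C\min\{\|y\|_{L_2(K)},\,h\|\nabla y\|_{L_2(K)}\}.
\end{equation}

(a) We have $\Lambda_E(y)=0$ whenever $y$ is affine along $E$. This is the case
on all macroedges if $y\in V_{2h}$, and on the boundary macroedges if
$y\in V_h^0+V_{2h}$. Now use \eqref{edge} and \eqref{edgebd}.

(b) Let $\varphi_E$ and $\varphi_K$ be the fine nodal basis functions at the
midpoint of an interior macroedge $E$ and at the center $x_K$ of a macrocell
$K$. With the Scott--Zhang interpolant $I_{2h}$, set
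\[
 \Pi_hv=I_{2h}v+\sum_E\alpha_E\varphi_En_E+\sum_K\varphi_Kc_K,\qquad
 \alpha_E=\frac1h\int_E(v-I_{2h}v)\cdot n_E,
\]
where $c_K\in\mathbb R^2$. For any choice of the $c_K$, all $\Lambda_E(\Pi_hv)$
vanish and $\int_K\di(v-\Pi_hv)=0$. On $K$, the functions of $\widetilde M_h$
are combinations of $1$ and $\psi_i=\operatorname{sign}(x_i-x_{K,i})$, $i=1,2$.
Since $\int_K\psi_i\partial_j\varphi_K=-2h\delta_{ij}$, there is a unique $c_K$
that makes $\di(v-\Pi_hv)$ orthogonal to $\psi_1$ and $\psi_2$ on $K$. This
gives both identities in (b). The scaled trace inequality bounds the
coefficients belonging to $K$ by
\[
 C\big(h^{-1}\|v-I_{2h}v\|_{L_2(K)}+\|\nabla(v-I_{2h}v)\|_{L_2(K)}\big).
\]
As $\|\nabla\varphi_E\|,\|\nabla\varphi_K\|\le C$, the error estimate follows.

(c) Let $q=\tilde q+\chi_hs$. The upper bound follows from \eqref{edge} and
\eqref{edgebd}. For the lower bound, choose $v\in V$ with $\di v=-\tilde q$ and
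$\|v\|_1\le C\|\tilde q\|$. Then $b(\Pi_hv,q)=\|\tilde q\|^2$, so
$\|\tilde q\|\le C|q|_h$. Next let $y=-\sum_E[s]_E\varphi_Et_E$, summed over the
interior macroedges. Then $b(y,\chi_hs)=h|s|_*^2$ and $\|\nabla y\|\le C|s|_*$.
Hence $h|s|_*\le C|\chi_hs|_h\le C(|q|_h+\|\tilde q\|)\le C|q|_h$.
\end{proof}

\end{document}
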